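# Prior-free rates in Doob's consistency theorem

Claude

*Autonomous unpublished manuscript*

Consider independent observations from a member of a Borel, or analytic, set of densities. We prove that the posterior of every prior contracts at a given Hellinger rate, almost surely in Doob's sense, if and only if a single estimator attains that rate almost surely at every member of the set. For estimators the equivalence holds with exact constants, which yields a minimax theorem for pointwise asymptotics. The equivalence of rates extends to other parameters under a closed graph condition. Rates in probability are also characterized.

*Keywords:* consistency; Hellinger distance; least favourable prior; minimax theorem; rate of convergence

## 1. Introduction

Doob (1949) showed that Bayesian consistency needs no condition on the prior, provided that a prior null set of parameters is disregarded. Lijoi, Prünster and Walker (2004) developed this result for random densities and sought a rate that would be equally free of the prior. They also regarded such rates as incomparable with frequentist ones, which refer to a fixed density. Here we determine which rates hold for all priors on a given model. In the almost sure sense, they turn out to be exactly the pointwise frequentist rates.

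Let $\lambda$ be a σ-finite measure on a Polish space $\mathbb X$, and let $\mathbb F$ be the set of probability densities with respect to $\lambda$. It is complete and separable under the Hellinger distance $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Write $h=H^2/2$. The following objects are fixed throughout:

- a non-empty analytic set $\mathbb G\subset\mathbb F$, for instance any Borel set;
- a Borel map $\theta$ from $\mathbb G$ to a complete separable metric space $(\Theta,d)$;
- positive numbers $\varepsilon_n\to0$.

Under $P_g$ the observations $X_1,X_2,\ldots$ are i.i.d. with density $g$. For a prior $\Pi$ on $\mathbb G$, let $P_\Pi$ be the joint law of $\tilde g\sim\Pi$ and of observations that are i.i.d. from $\tilde g$. The posterior given $X_1,\ldots,X_n$ is $\Pi_n$, and $f_n=\int f\,\Pi_n(\mathrm df)$ is the predictive density. An estimator is a sequence $T=(T_n)$ of Borel maps $T_n:\mathbb X^n\to\Theta$. Its asymptotic error is the random variable
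$$\Lambda(T,g)=\limsup_{n\to\infty}\frac{d(T_n,\theta(g))}{\varepsilon_n}.$$
Some statements require a closed graph condition:

**(C)** If $g_j,g\in\mathbb G$, the distributions with densities $g_j$ converge weakly to that with density $g$, and $\theta(g_j)\to t$, then $t=\theta(g)$.

On every model, (C) holds for the density itself in the Hellinger or $L_1$ distance. It also holds for every weakly continuous parameter.

Under (C), Theorem 1 shows that three properties are equivalent: every posterior contracts at rate $\varepsilon_n$ outside its own null set; one estimator has rate $\varepsilon_n$ with no exceptional density; and the model splits into countably many parts, on each of which the rate holds uniformly. Theorem 2 sharpens this, for the Hellinger distance and for reflexive norms, to
$$\inf_T\sup_{g\in\mathbb G}\mathrm E_g\Lambda(T,g)=\sup_\Pi\inf_T\mathrm E_\Pi\Lambda(T,\tilde g).\tag{1}$$
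Theorem 3 treats convergence in $P_\Pi$-probability, where the answer is different. None of these results assumes compactness, entropy bounds, bounds on likelihood ratios or regularity of $(\varepsilon_n)$.

The passage from an estimator to all priors is the easy direction. Ritov *et al.* (2014) prove a version of it for uniformly $\sqrt n$-consistent estimators. In the other direction, a contracting posterior is known to yield an estimator (Ghosal *et al.* 2000), but that estimator inherits the null set of the prior. The classical minimax theorem (Le Cam 1986) does not fill the gap, because its least favourable priors change with $n$. Pointwise and minimax behaviour can in fact be very different (Brown *et al.* 1997; Heinrich and Kahn 2018).

Pointwise lower bounds have been obtained for particular classes by superposing perturbations at infinitely many scales; see Devroye (1983), Birgé (1986) and Antos and Lugosi (1998). Bousquet *et al.* (2021) give a full classification for realizable binary classification, in terms of infinite trees. Our results show that, in any analytic model of densities satisfying (C), every such almost sure pointwise lower bound is witnessed by one fixed prior. The exhaustion argument we use is borrowed from descriptive set theory (Solecki 1994), and it has a geometric counterpart for packing measures (Joyce and Preiss 1995). Lemma 4 adapts the ideas of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

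Section 2 contains the main results, and Section 3 gives examples. One of them shows that the rate stated for all priors in Theorem 2 of Lijoi *et al.* (2004) cannot hold without a restriction on the model. Section 4 identifies the restriction needed for almost sure rates of that kind. Section 5 discusses the assumptions.

## 2. From Doob's result to pointwise rates

Standard facts on analytic sets are taken from Kechris (1995). The map $\theta$ has a Borel extension to $\mathbb F$, so its graph is analytic and is therefore a continuous image of $\Xi=\mathbb N^{\mathbb N}$. Denote the parametrization by $\xi\mapsto(g_\xi,t_\xi)$, with $t_\xi=\theta(g_\xi)$, and write $P_\xi=P_{g_\xi}$. Adding two continuous pseudometrics to a complete metric on $\Xi$ gives a complete separable metric $D$ such that
$$D(\xi,\xi')\ge\|g_\xi-g_{\xi'}\|_1+d(t_\xi,t_{\xi'}).$$

Fix a countable dense set $Z\subset\Theta$. Identify $t\in\Theta$ with the function $d(t,\cdot)$, and let $\bar\Theta$ be the closure of $\Theta$ in $[0,\infty]^\Theta$ under pointwise convergence. Every $a\in\bar\Theta$ satisfies
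$$a(s)\le a(t)+d(s,t),\qquad d(s,t)\le a(s)+a(t).\tag{2}$$
Hence $a$ is determined by its values on $Z$, and $\bar\Theta$ is compact and metrizable.

Four lemmas are needed. The first replaces a distribution on $\bar\Theta$ by a point.

**Lemma 1.** *Let $0<\beta\le1/3$ and $\eta>0$. There is a Borel map $\tau$ from the probability measures on $\bar\Theta$ to $Z$ such that, for all $t\in\Theta$ and $0\le r<\infty$,*
$$\nu\{a:a(t)>r\}\le\beta\quad\Longrightarrow\quad d(\tau(\nu),t)\le\kappa_0r+\eta .$$
*Here $\kappa_0=2$. If $\Theta$ is a reflexive Banach space, one can take $\kappa_0=1+5\beta$.*

**Proof.** Let $\rho(t)$ be the least $r\in[0,\infty]$ with $\nu\{a(t)>r\}\le\beta$. This is a Borel function of $\nu$. If $\rho\equiv\infty$, any value of $\tau$ will do. Otherwise (2) and $2\beta<1$ show that $\rho$ is finite and 1-Lipschitz, and that $d(s,t)\le\rho(s)+\rho(t)$.

It suffices to find $z\in Z$ with $d(z,\cdot)\le\kappa_0\rho+\eta$. Indeed, this inequality can be checked on $Z$, so the first such $z$ in an enumeration of $Z$ is a Borel function of $\nu$. Choose $z_0\in Z$ with $\rho(z_0)\le\inf\rho+\eta/2$. Then $d(z_0,t)\le2\rho(t)+\eta/2$, which settles the general case.

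In the reflexive case, let $B=\{a:a(z_0)\le\rho(z_0)\}$, so that $\nu(B)\ge2/3$. On $B$ one has $a(t)\le3\rho(t)+\eta$, and therefore
$$\bar a(t):=\frac1{\nu(B)}\int_Ba(t)\,\nu(\mathrm da)\le\rho(t)+\frac{3\beta}2\{3\rho(t)+\eta\}\le(1+5\beta)\rho(t)+\frac\eta2 .$$
Consider the real functions on $\Theta$ that dominate $\|y-\cdot\|$ for some $y\in\Theta$. They form a convex set, which is closed under pointwise convergence because closed balls are weakly compact. This set contains $\Theta$, hence $B$, hence the barycentre $\bar a$. Take $z\in Z$ within $\eta/2$ of the corresponding $y$. □

For a finite set $J\subset\mathbb N$ and $b,\delta>0$, call a probability measure $\mu$ on $\Xi$ *$(J,b,\delta)$-hard* if it has finite support and every estimator satisfies
$$\int P_\xi\{d(T_n,t_\xi)>b\varepsilon_n\text{ for some }n\in J\}\,\mu(\mathrm d\xi)\ge\delta .$$
Hardness is preserved when $J$ is enlarged. The next lemma is a sequential form of the minimax theorem.

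**Lemma 2.** *Let $A\subset\Xi$ and $I\subset\mathbb N$. Suppose that $A$ carries no $(J,b,\delta)$-hard measure for any finite $J\subset I$. Then there are Markov kernels $\nu_n$ from $\mathbb X^n$ to $\bar\Theta$ such that*
$$\mathrm E_\xi\sup_{n\in I}\nu_n\{a:a(t_\xi)>b\varepsilon_n\}\le\delta\qquad\text{for all }\xi\in A.$$

**Proof.** For a sequence $\nu=(\nu_n)$ of kernels, let $R_m(\nu,\xi)$ be the expectation above with the supremum restricted to $n\le m$. It is convex in $\nu$. It is lower semicontinuous in $\xi$, by Fatou's lemma and the $L_1$ continuity of $g_\xi$.

Let $(\xi_i)$ be dense in $A$, and fix $l$. Associate with each estimator the vector with coordinates
$$P_{\xi_i}\{d(T_n,t_{\xi_i})>b\varepsilon_n\text{ for some }n\in I,\ n\le l\},\qquad i=1,\ldots,l.$$
The convex hull of these vectors meets $(-\infty,\delta+1/l)^l$, since otherwise a separating hyperplane would provide a hard measure. A finite mixture of estimators therefore gives kernels $\nu^l$ with
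$$R_m(\nu^l,\xi_i)\le\delta+1/l\qquad(i,m\le l).\tag{3}$$

Let $\lambda_0$ be a probability measure equivalent to $\lambda$, and let $(u_s)$ be dense in the unit ball of $C(\bar\Theta)$. The arrays $(2^{-n-s}\int u_s\,\mathrm d\nu^l_n)_{n,s}$ form a bounded sequence in the Hilbert space $\bigoplus_{n,s}L_2(\lambda_0^n)$. By weak compactness and Mazur's lemma, we may replace $\nu^l$ by a convex combination of $\nu^l,\nu^{l+1},\ldots$ so that the arrays converge in norm. This preserves (3).

Along a subsequence, all entries converge almost everywhere. Thus $\nu_n^l(x)$ converges weakly to a kernel $\nu_n(x)$, for all $n$ and $\lambda^n$-almost all $x$. The sets $\{a:a(t)>r\}$ are open, so the portmanteau theorem and Fatou's lemma give $R_m(\nu,\xi_i)\le\delta$ for all $i$ and $m$. Lower semicontinuity extends this bound to $A$. Finally, let $m\to\infty$. □

Hard measures for different sample sizes will now be combined into one prior.

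**Lemma 3.** *Let $K\subset\Xi$ be closed and non-empty, and let $\delta,b_1,b_2,\ldots$ be positive. Suppose that, for all $j,k$ and every finite family of non-empty relatively open subsets of $K$, there is a finite $J\subset\{k+1,k+2,\ldots\}$ such that each member of the family carries a $(J,b_j,\delta)$-hard measure.*

*Then there are a prior $\Pi$, carried by a compact subset of $\mathbb G$, and finite sets $J_1,J_2,\ldots$ with $\max J_j<\min J_{j+1}$, such that for every estimator the events*
$$E_j=\{d(T_n,\theta(\tilde g))>(b_j-2^{-j})\varepsilon_n\text{ for some }n\in J_j\}$$
*occur infinitely often a.s.$[P_\Pi]$ and satisfy $\liminf_jP_\Pi(E_j)\ge\delta$. If $J$ can always be chosen to be a singleton, so can the $J_j$.*

**Proof.** We construct a Markov chain $(\xi_j)$ in $K$, each $\xi_j$ taking finitely many values, together with integers $m_j$. Put
$$w_j=\min\{(1+m_j)^{-1},\varepsilon_1,\ldots,\varepsilon_{m_j}\}.$$
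Start from any $\xi_0\in K$, with $m_0=0$ and $w_0=1$. At step $j$, apply the hypothesis with $k=m_{j-1}$ to the open balls of $K$ of radius $2^{-j}w_{j-1}$ about the possible values of $\xi_{j-1}$. Call the resulting set $J_j$ and put $m_j=\max J_j$. Draw $\xi_j$ from the hard measure on the ball about $\xi_{j-1}$.

The chain converges to a limit $\xi_\infty$, and
$$D(\xi_j,\xi_\infty)\le2^{-j}w_j.\tag{4}$$
In particular, the possible limits form a relatively compact subset of $\Xi$. Let $\tilde g=g_{\xi_\infty}$ and let $\Pi$ be its law. Denote by $P$ the joint law of the chain and of observations that, given the chain, are i.i.d. from $\tilde g$.

Fix an estimator. Put $\mathcal G_j=\sigma(\xi_0,\ldots,\xi_j,X_1,\ldots,X_{m_j})$ and
$$E_j'=\{d(T_n,t_{\xi_j})>b_j\varepsilon_n\text{ for some }n\in J_j\}\in\mathcal G_j .$$
By (4), $E_j'\subset E_j$. Let $P_j$ be obtained from $P$ by drawing the first $m_{j-1}$ observations from $g_{\xi_{j-1}}$ and the later ones from $g_{\xi_j}$. Again by (4), $|P(A)-P_j(A)|\le2^{1-j}$ for all $A\in\mathcal G_j$.

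Under $P_j$, and given $\mathcal G_{j-1}$, the law of $\xi_j$ is hard and the remaining observations are i.i.d. from $g_{\xi_j}$. When the first $m_{j-1}$ observations are frozen at a value $x$, the maps
$$(y_1,\ldots,y_n)\mapsto T_n(x,y_1,\ldots,y_{n-m_{j-1}}),\qquad n>m_{j-1},$$
define an estimator. Hardness therefore gives $P_j(E_j'\mid\mathcal G_{j-1})\ge\delta$. Consequently,
$$P(A\setminus E_j')\le(1-\delta)P(A)+2^{2-j}\qquad(A\in\mathcal G_{j-1}).$$
Taking for $A$ the whole space gives $\liminf P(E_j')\ge\delta$. Taking for $A$ the event that none of $E_l',\ldots,E_{j-1}'$ occurs, and letting $j\to\infty$, shows that $P(\bigcup_{j\ge l}E_j')=1$ for every $l$. □

The last lemma merges countably many estimators into one, with no loss in the constants.

**Lemma 4.** *Assume* (C). *Let $\mathbb G=\bigcup_l\mathbb G_l$, let $T^l$ be $Z$-valued estimators and let $c_l<\infty$. For finite $J$, put*
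$$p_l(g,J)=P_g\{d(T^l_n,\theta(g))\le c_l\varepsilon_n\text{ for all }n\in J\}.$$
*Suppose that, for each $l$, $\inf_{g\in\mathbb G_l}p_l(g,\{n\})\ge2/3$ for infinitely many $n$. Then there is an estimator $T$ with the following property. For every $g\in\mathbb G$ there is an $l$ such that $T_n=T_n^l$ for all large $n$, a.s.$[P_g]$, and*
$$p_l(g,J)\ge\inf_{g'\in\mathbb G_l}p_l(g',J)\qquad\text{for every finite }J.\tag{5}$$

**Proof.** Take a countable family of continuous functions $\mathbb X\to[0,1]$ that determines weak convergence. Add the indicators of the events $\{T_1^l=z_1,\ldots,T^l_n=z_n\}$, for all $l,n$ and $z_1,\ldots,z_n\in Z$. List these functions as $\phi_1,\phi_2,\ldots$, with repetitions if necessary, so that $\phi_i$ depends only on the first $i$ observations. Put $\Phi(g)=(\mathrm E_g\phi_i)_i$, and equip $[0,1]^{\mathbb N}$ with the metric $\sum_i2^{-i}|x_i-y_i|$.

Given $N$ observations, estimate $\mathrm E_g\phi_i$ by an average over $\lfloor N/i\rfloor$ disjoint blocks if $i\le\sqrt N$, and by zero otherwise. Call the result $\hat\Phi_N$. By Hoeffding's inequality and the Borel–Cantelli lemma, for every $g$, almost surely $\hat\Phi_N$ is eventually within
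$$\gamma_N=N^{-1/8}+2^{-\lfloor\sqrt N\rfloor}$$
of $\Phi(g)$. Let $l_N$ be the least $l\le N$ for which $\hat\Phi_N$ is within $\gamma_N$ of $\Phi(\mathbb G_l)$, with $l_N=1$ if there is none. Set $T_N=T_N^{l_N}$.

Fix $g\in\mathbb G$, and let $l$ be the least index such that $\Phi(g)$ lies in the closure of $\Phi(\mathbb G_l)$. Then $l_N=l$ eventually, a.s.$[P_g]$. Choose $g_j\in\mathbb G_l$ with $\Phi(g_j)\to\Phi(g)$. Then $g_j\to g$ weakly. By Scheffé's theorem, for every $n$ the law of $(T_1^l,\ldots,T_n^l)$ under $g_j$ converges in total variation to its law under $g$.

Take $n$ with $\inf_{\mathbb G_l}p_l(\cdot,\{n\})\ge2/3$. For large $i$ and $j$, the laws of $T_n^l$ under $g_i$ and $g_j$ differ by less than $1/3$. The closed balls of radius $c_l\varepsilon_n$ about $\theta(g_i)$ and $\theta(g_j)$ must then meet. Since $n$ can be arbitrarily large, $(\theta(g_j))$ is a Cauchy sequence. By (C), its limit is $\theta(g)$. Hence, for every $\eta>0$,
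$$P_g\{d(T_n^l,\theta(g))\le c_l\varepsilon_n+\eta\text{ for all }n\in J\}\ge\limsup_jp_l(g_j,J).$$
Letting $\eta\downarrow0$ proves (5). □

The lemmas combine into a dichotomy. An estimator is called symmetric if each $T_n$ is invariant under permutations of its arguments.

**Proposition 1.** *Let $c\in(0,\infty]$. Let $\kappa>2$, or $\kappa>1$ if $\Theta$ is a reflexive Banach space. Then at least one of the following holds.*

(i) *There is a prior, carried by a compact subset of $\mathbb G$, under which every estimator has $\Lambda(T,\tilde g)\ge c$ almost surely.*

(ii) *There are symmetric $Z$-valued estimators $T^k$, finite constants $c_k\le\kappa c$ and integers $m_k$ such that $\mathbb G$ is covered by the sets*
$$\mathbb G_k=\big\{g\in\mathbb G:\ P_g\{d(T_n^k,\theta(g))\le c_k\varepsilon_n\text{ for all }n\ge m_k\}\ge2/3\big\}.\tag{6}$$

*In case* (ii), *$\Lambda(T^k,g)\le c_k$ a.s.$[P_g]$ for $g\in\mathbb G_k$. If* (C) *also holds, there is a single estimator $T$ such that every $g\in\mathbb G$ satisfies $\Lambda(T,g)\le c_k$ a.s.$[P_g]$ for some $k$.*

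**Proof.** Choose $\delta\in(0,1/6]$ so that Lemma 1, with $\beta=2\delta$, holds with $\kappa_0<\kappa$. Call $A\subset\Xi$ *easy* if, for some $k$ and some $b\in(0,c)$, it carries no $(J,b,\delta)$-hard measure with $J\subset\{k+1,k+2,\ldots\}$. Subsets of easy sets are easy. Let $O$ be the union of all open sets that are countable unions of easy sets. Since $\Xi$ has a countable base, $O$ is itself such a union. Put $K=\Xi\setminus O$.

Suppose that $K\neq\varnothing$. If $V$ is open and $V\cap K$ is easy, then $V\subset(V\cap K)\cup O$ is a countable union of easy sets, and so $V\cap K=\varnothing$. Thus no non-empty relatively open subset of $K$ is easy. Since $J$ may be enlarged, the hypothesis of Lemma 3 holds for any positive $b_j$ increasing strictly to $c$. This gives (i).

Suppose instead that $K=\varnothing$, so that $\Xi$ is a countable union of easy sets. Let $A$ be one of them, with constants $k$ and $b$. Lemma 2 gives kernels $\nu_n$, $n>k$, such that for each $\xi\in A$ the variable
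$$Y=\sup_{n>k}\nu_n\{a:a(t_\xi)>b\varepsilon_n\}$$
has $\mathrm E_\xi Y\le\delta$. Let $\bar\nu_n$ be the average of $\nu_n$ over all permutations of the $n$ observations. Let $\mathcal E_n$ be the σ-field of events invariant under these permutations. By the reverse martingale theorem and the Hewitt–Savage law,
$$\bar\nu_n\{a:a(t_\xi)>b\varepsilon_n\}\le\mathrm E_\xi(Y\mid\mathcal E_n)\to\mathrm E_\xi Y\le\delta\qquad\text{a.s.}[P_\xi].$$
Apply Lemma 1 to $\bar\nu_n$ with $\beta=2\delta$ and $\eta=\varepsilon_n/n$, and use a constant for $n\le k$. The resulting symmetric estimator has $\Lambda\le\kappa_0b<\kappa b$ a.s.$[P_\xi]$, for every $\xi\in A$. Listing it with the constant $\kappa b$ and every possible starting time, for each of the countably many sets $A$, gives (ii).

For a symmetric estimator, the event $\{\Lambda\le c_k\}$ is invariant under finite permutations. Its probability is thus zero or one, and it is one on $\mathbb G_k$. Finally, under (C), apply Lemma 4 to the sets (6). By (5), the index $l$ selected at $g$ satisfies $g\in\mathbb G_l$. □

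**Theorem 1.** *Let $\mathbb G$ be analytic, and let $\theta$ be Borel and satisfy* (C). *The following are equivalent.*

(a) *For every prior on $\mathbb G$, a.s.$[P_\Pi]$ there is a finite $b$ such that*
$$\Pi_n\{f:d(\theta(f),\theta(\tilde g))>b\varepsilon_n\}\to0.$$

(b) *There is an estimator such that $d(T_n,\theta(g))=O(\varepsilon_n)$ a.s.$[P_g]$, for every $g\in\mathbb G$.*

(c) *$\mathbb G$ is covered by countably many sets of the form* (6), *for some estimators $T^k$, finite constants $c_k$ and integers $m_k$.*

(d) *For every prior on $\mathbb G$, some estimator has $P_\Pi\{\Lambda(T,\tilde g)<\infty\}>0$.*

*The equivalence of* (a), (c) *and* (d) *does not require* (C).

**Proof.** Each of (a), (b) and (c) implies (d). For (a), apply Lemma 1 to the posterior law of $\theta(f)$, with $\beta=1/3$ and $\eta=\varepsilon_n$. For (b), integrate over the prior. For (c), note that the sets (6) are relatively Borel, so one of them has positive prior mass.

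Assume (d). Then alternative (i) of Proposition 1 fails for $c=\infty$. Alternative (ii) gives (c) and, under (C), it gives (b). It also shows that, for any prior, the events
$$A_{k,m}=\{d(T_n^k,\theta(\tilde g))\le(c_k+1)\varepsilon_n\text{ for all }n\ge m\}$$
have a union of $P_\Pi$-probability one.

The empirical distributions converge weakly to the distribution with density $\tilde g$. The map from densities to distributions is a continuous injection between Polish spaces, so it has a Borel inverse. Hence $\tilde g$ is almost surely a measurable function of the observations. By Lévy's martingale theorem, almost surely on $A_{k,m}$ and for $n\ge m$,
$$\Pi_n\{f:d(T_n^k,\theta(f))\le(c_k+1)\varepsilon_n\}\ge P_\Pi(A_{k,m}\mid X_1,\ldots,X_n)\to1 .$$
Thus (a) holds on $A_{k,m}$ with $b=2c_k+2$. □

It is enough to require (a) of priors whose Hellinger support contains $\mathbb G$. Indeed, the average of any prior with such a prior has this property, and the estimator obtained from its posterior has $\Lambda<\infty$ almost surely under both components.

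The constants can also be matched exactly.

**Theorem 2.** *Let $\mathbb G$ be analytic. Suppose either that $\Theta$ is a separable reflexive Banach space and $\theta$ is Borel and satisfies* (C), *or that $\Theta=(\mathbb F,H)$ and $\theta(g)=g$. Then* (1) *holds. Moreover, if $v$ is the common value, then:*

- *for every $c>v$, some estimator has $\Lambda(T,g)\le c$ a.s.$[P_g]$ for all $g\in\mathbb G$;*
- *for every $c<v$, there is a prior under which all estimators have $\Lambda(T,\tilde g)\ge c$ almost surely.*

**Proof.** Consider the first case. Define $v$ as the supremum of those $c\ge0$ for which some prior makes $\Lambda\ge c$ almost surely for all estimators. If $v<c<\infty$, choose $c'\in(v,c)$ and apply Proposition 1 with $c'$ and $\kappa=c/c'$. Alternative (i) fails, so one estimator has $\Lambda\le c$ almost surely at every $g$. Hence
$$\inf_T\sup_g\mathrm E_g\Lambda\le v\le\sup_\Pi\inf_T\mathrm E_\Pi\Lambda,$$
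and the last quantity is clearly at most the first.

For the Hellinger distance, apply the first case to $\sqrt g\in L_2(\lambda)$. It remains to convert an estimate $y\in L_2(\lambda)$ into a density without increasing $\Lambda$. Use $(y_+/\|y_+\|_2)^2$, or a fixed density if $y_+=0$. Since $\|y_+\|_2^2+1\ge2\|y_+\|_2$,
$$\|y_+\|_2\,\Big\|\frac{y_+}{\|y_+\|_2}-\sqrt g\Big\|_2^2\le\|y_+-\sqrt g\|_2^2\le\|y-\sqrt g\|_2^2 .$$
When $\Lambda<\infty$, the norms $\|y_+\|_2$ of the successive estimates tend to one, and the claim follows. □

We now turn to convergence in probability under the joint law, which is the mode used for rates by Lijoi *et al.* (2004).

**Theorem 3.** *Let $\mathbb G$ be analytic, and let $\theta$ be Borel and satisfy* (C). *The following are equivalent.*

(a) *For every prior on $\mathbb G$ and every sequence $b_n\to\infty$,*
$$\mathrm E_\Pi\,\Pi_n\{f:d(\theta(f),\theta(\tilde g))>b_n\varepsilon_n\}\to0.$$

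(b) *For every $\delta>0$ and every infinite $S\subset\mathbb N$, there are an infinite $S'\subset S$ and an estimator $T$ such that, for each $g\in\mathbb G$ and some finite $b(g)$,*
$$\limsup_{n\in S'}P_g\{d(T_n,\theta(g))>b(g)\varepsilon_n\}\le\delta .$$

(c) *For every $\delta>0$ and every infinite $S\subset\mathbb N$, there are an infinite $S'\subset S$, a countable cover $(\mathbb G_k)$ of $\mathbb G$, estimators $T^k$ and finite constants $c_k,m_k$ such that*
$$P_g\{d(T_n^k,\theta(g))>c_k\varepsilon_n\}\le\delta\qquad(g\in\mathbb G_k,\ n\in S',\ n\ge m_k).\tag{7}$$

*If* (c) *fails, there is a prior under which no estimator has error $O(\varepsilon_n)$ in probability. Condition* (C) *is used only to derive* (b) *from* (c).

**Proof.** Assume (c). We may take $\delta\le1/3$ and, after increasing $c_k$, take $T^k$ to be $Z$-valued. Lemma 4 then gives (b).

Assume (b), and suppose that the expectation in (a) exceeds $3\delta>0$ on an infinite set $S$. A draw from $\Pi_n$ has the same joint law with $X_1,\ldots,X_n$ as $\tilde g$ has. That expectation is therefore at most
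$$2P_\Pi\{d(T_n,\theta(\tilde g))>b_n\varepsilon_n/2\}.$$
With $T$ and $S'$ as in (b), Fatou's lemma bounds the upper limit along $S'$ by $2\delta$. This contradiction proves (a).

By Lemma 1, (a) provides for each prior an estimator with error $O(\varepsilon_n)$ in probability. It thus remains to prove the assertion about the failure of (c).

Let (c) fail for $\delta$ and $S$. For an infinite $U\subset\mathbb N$, call $A\subset\Xi$ *$U$-easy* if there is a $b$ such that, for all but finitely many $n\in U$, the set $A$ carries no $(\{n\},b,\delta/3)$-hard measure. Let $O(U)$ be the largest open set that is a countable union of $U$-easy sets. If $U'\setminus U$ is finite, then $O(U')\supset O(U)$.

Let $V_1,V_2,\ldots$ be a base of $\Xi$, and put $S_0=S$. Choose an infinite $S_i\subset S_{i-1}$ with $V_i\subset O(S_i)$ if there is one, and put $S_i=S_{i-1}$ otherwise. By diagonalization, take an infinite $S'\subset S$ such that every $S'\setminus S_i$ is finite. We claim that
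$$O(U)=O(S')\qquad\text{for every infinite }U\subset S'.\tag{8}$$
Indeed, if $V_i\subset O(U)$, then $V_i\subset O(U\cap S_{i-1})$. The construction then ensures that $V_i\subset O(S_i)\subset O(S')$.

On an $S'$-easy set, apply Lemma 2 with $I=\{n\}$, and then Lemma 1 with $\beta=1/3$ and $\eta=\varepsilon_n$. By Markov's inequality, this gives (7) with $c_k=2b+1$. Since (c) fails, $K=\Xi\setminus O(S')$ must be non-empty.

By (8), a non-empty relatively open subset of $K$ is not $U$-easy for any infinite $U\subset S'$. For every $b$, it therefore carries an $(\{n\},b,\delta/3)$-hard measure for *all* large $n\in S'$. So finitely many such subsets can be served by a common $n$. Lemma 3 now applies with $b_j=j+1$ and singletons $J_j=\{n_j\}$. Under the resulting prior, every estimator satisfies
$$\liminf_jP_\Pi\{d(T_{n_j},\theta(\tilde g))>j\varepsilon_{n_j}\}\ge\delta/3 .\qquad\square$$

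## 3. Illustrative examples

### 3.1. Convex models

For convex problems, both the countable cover and the subsequences disappear.

**Corollary 1.** *Let $\Theta$ be a separable Banach space, and let the graph $\Gamma$ of $\theta$ be a closed, bounded and convex subset of $L_1(\lambda)\times\Theta$. Then condition* (a) *of Theorem 3 holds if and only if, for every $\delta>0$, there is a finite $b$ such that, for all large $n$,*
$$\inf_{T_n}\sup_{g\in\mathbb G}P_g\{\|T_n-\theta(g)\|>b\varepsilon_n\}\le\delta.\tag{9}$$

**Proof.** Condition (9) implies (b) of Theorem 3, and hence (a). Conversely, suppose that (a) holds and that (9) fails for some $\delta$. Choose $n_1<n_2<\cdots$ such that the left side of (9) exceeds $\delta$ when $n=n_j$ and $b=j$. Apply (c) with $\delta/3$ and $S=\{n_j\}$.

For each $k$, the points of $\Gamma$ at which the bounds (7) hold form a closed set, by lower semicontinuity. By Baire's theorem, one of these sets contains a relative neighbourhood of some $(g_0,t_0)\in\Gamma$. It then contains $(1-s)(g_0,t_0)+s\Gamma$ for some $s\in(0,1)$.

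Replace each observation, independently with probability $1-s$, by a draw from $g_0$. Apply $T_n^k$ to the new sample, and then the map $y\mapsto\{y-(1-s)t_0\}/s$. For all $g\in\mathbb G$ and all $n\ge m_k$ in $S'$, the error exceeds $c_k\varepsilon_n/s$ with probability at most $\delta/3$. Lemma 1 and Markov's inequality remove the randomization. This gives (9) with $b=2c_k/s+1$ for all large $n\in S'$, a contradiction. □

Thus, in such a problem, a rate that is excluded by a minimax bound is also excluded under one fixed prior. By Theorem 1, there is even a prior under which every estimator misses that rate almost surely.

### 3.2. Mixture models

Let $\mathbb G$ consist of all location mixtures of the standard normal density $\varphi$ on $\mathbb R$, and let $\theta(g)=g\in L_1$. This model is convex. It is also closed, because convergence of the mixtures forces tightness of the mixing distributions. For probability vectors $w,w'$ on $\mathbb N$,
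$$\Big\|\sum_i(w_i-w_i')\varphi(\cdot-10i)\Big\|_1\ge\frac12\sum_i|w_i-w_i'| .$$
A uniformly consistent estimator on $\mathbb G$ would therefore give a uniformly $\ell_1$-consistent randomized estimator of an arbitrary distribution on $\mathbb N$. No such estimator exists. To see this, let $w$ be uniform on a set containing one randomly chosen member of each of $m$ disjoint pairs, and let $m\to\infty$ with $n$ fixed.

Hence (9) fails for every sequence $\varepsilon_n\to0$. By Corollary 1 and Theorem 3, for each such sequence there is a prior under which no estimator has $L_1$ error $O(\varepsilon_n)$ in probability. This property survives averaging with a prior of full Hellinger support in $\mathbb F$. By convexity,
$$\Big\|\frac1N\sum_{n=1}^Nf_n-\tilde g\Big\|_1^2\le\frac8N\sum_{n=1}^Nh(f_n,\tilde g),$$
so the right side is not $O(\varepsilon_N^2)$ in probability.

Theorem 2 of Lijoi *et al.* (2004) asserts the order $N^{-1/2+r}$, for every $r>0$ and every prior, and so it cannot hold as stated. Its proof uses data-dependent sets that contain $\tilde g$ and shrink at a prescribed speed. Such sets need not exist.

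### 3.3. A Cantor set of coins

Let $\theta(g)=g$ with the Hellinger distance, and let $\varepsilon_n=o(n^{-1/2})$. Then condition (c) of Theorem 1 holds only for countable models. Indeed, suppose that two members of a set (6) are at a small distance $r>0$, and take $n=\lfloor r^{-2}/16\rfloor$. The laws of their $n$-samples differ by at most $1/4$ in total variation, while $n\ge m_k$ and $2c_k\varepsilon_n<r$. This contradicts (6). Each set (6) is therefore uniformly separated, and so countable.

The conditions of Theorem 3 can nevertheless hold for an uncountable model with $\varepsilon_n=1/n$. List the finite binary words as $v_1,v_2,\ldots$ in order of length, and put $s_i=2^{-4^i}$. For $x\in\{0,1\}^{\mathbb N}$, let
$$p(x)=\frac13+\sum\{s_i:\ x\text{ begins with }v_i\text{ followed by }1\}.$$
Let $\mathbb G$ consist of the Bernoulli laws with these success probabilities. On this model, $H$ is comparable to $|p-p'|$. If $v_i$ is the longest common prefix of $x$ and $x'$, then $s_i/2\le|p(x)-p(x')|\le2s_i$.

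Let $i(n)$ be the least $i$ with $s_i<n^{-1/4}$, so that $s_{i(n)+1}<1/n$. If $x$ does not begin with $v_{i(n)}$, then every $p(x')$ is either within $2/n$ of $p(x)$ or at least $n^{-1/4}/2$ away. The model point nearest to the sample mean thus has error at most $2/n$ with probability tending to one, uniformly over such $x$.

Given $S$, choose $S'\subset S$ along which $v_{i(n)}$ converges digit by digit to some $x^*$. Then (7) holds for the cover consisting of $\{x^*\}$ and, for each $k$, the sequences that differ from $x^*$ within the first $k$ digits. So every posterior contracts at rate $1/n$ in probability, while under some prior every estimator misses this rate almost surely. In particular, Theorems 1 and 3 describe different properties.

## 4. Rates of convergence for predictive densities

We return to the cumulative distance $W_N=\sum_{n=1}^Nh(f_n,\tilde g)$ considered by Lijoi *et al.* (2004). Let $\mathcal N(A,r)$ be the least number of Hellinger balls of radius $r$ that cover $A$.

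**Theorem 4.** *Let $\mathbb G$ be analytic and let $0<\alpha<1/2$. The following are equivalent.*

(a) *For every prior on $\mathbb G$, $W_N/N=O(N^{-2\alpha})$ a.s.$[P_\Pi]$.*

(b) *Some density estimator has $H(T_n,g)=O(n^{-\alpha})$ a.s.$[P_g]$, for every $g\in\mathbb G$.*

*Both are implied by:*

(c) *$\mathbb G$ is a countable union of sets $A_k$ with $\log\mathcal N(A_k,r)=O(r^{2-1/\alpha})$ as $r\downarrow0$.*

*If $\lambda$ is finite and each $g\in\mathbb G$ is bounded away from zero and infinity, then all three conditions are equivalent.*

**Proof.** We first compare $f_n$ with an arbitrary estimator, using a bounded test statistic of the kind employed by Baraud *et al.* (2017). For densities $f,q,g$, put $\psi_{f,q}=(f-q)/(f+q)$, with $0/0=0$. Then
$$\int g\,\mathrm e^{\psi_{f,q}/16}\,\mathrm d\lambda\le\exp\{h(g,q)-h(f,q)/64\}.\tag{10}$$
To prove this, write $\psi=\psi_{f,q}$, $u=\sqrt g-\sqrt q$ and $\Delta=\int\psi^2(f+q)\,\mathrm d\lambda$. One has $\Delta\ge2h(f,q)$ and $\int q\psi\,\mathrm d\lambda=-\Delta/2$. Since $|\psi|\le1$,
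$$\int g\psi\,\mathrm d\lambda\le-\frac\Delta2+2\|u\|_2\sqrt\Delta+\|u\|_2^2\le-\frac\Delta4+5\|u\|_2^2,\qquad\int g\psi^2\,\mathrm d\lambda\le2\Delta+2\|u\|_2^2 .$$
As $\mathrm e^x\le1+x+x^2$ for $|x|\le1$, the integral in (10) is at most $1-\Delta/128+41\|u\|_2^2/128$. This implies (10), because $\|u\|_2^2=2h(g,q)$.

Let $(q_n)$ be any density estimator, and set
$$V=\frac1{16}\sum_{n=1}^N\psi_{f_n,q_n}(X_{n+1}),\qquad U=\sum_{n=1}^Nh(f_n,q_n),\qquad Q=\sum_{n=1}^Nh(q_n,\tilde g).$$
Applying (10) successively, given $\tilde g$, shows that $\mathrm E_\Pi\mathrm e^{V+U/64-Q}\le1$. Given the past observations alone, $X_{n+1}$ has density $f_n$. So (10), applied to the triple $(q_n,f_n,f_n)$, also gives $\mathrm E_\Pi\mathrm e^{-V}\le1$. By the Cauchy–Schwarz inequality, $\mathrm E_\Pi\mathrm e^{U/128-Q/2}\le1$. Since $W_N\le2U+2Q$,
$$\mathrm E_\Pi\exp\Big\{\frac{W_N}{256}-\sum_{n=1}^Nh(q_n,\tilde g)\Big\}\le1.\tag{11}$$

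Assume (b), and take $q_n=T_n$. By (11) and the Borel–Cantelli lemma, almost surely
$$W_N/256\le\sum_{n\le N}h(T_n,\tilde g)+2\log N$$
for all large $N$. This gives (a). Conversely, under (a) the estimator $N^{-1}\sum_{n\le N}f_n$ has Hellinger error $O(N^{-\alpha})$ a.s.$[P_\Pi]$, by convexity. Condition (d) of Theorem 1 thus holds, and (b) follows.

Assume (c). Take an $N^{-\alpha}$-net of $A_k$ with at most $\exp(C_kN^{1-2\alpha})$ points, and apply (11) to each point $q$ as a constant estimator. By a union bound, almost surely, for each $k$ and all large $N$,
$$W_N/256\le N\min_qh(q,\tilde g)+C_kN^{1-2\alpha}+2\log N .$$
Choosing $k$ with $\tilde g\in A_k$ gives (a).

Finally, assume (b) and the boundedness condition. By Theorem 1, $\mathbb G$ is a countable union of sets $A$, each contained in a set (6) with $\varepsilon_n=n^{-\alpha}$ and consisting of densities with values in some interval $[1/M,M]$. On $A$, the Kullback–Leibler divergence is at most $(1+M)^2H^2$.

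For $0<r\le1$, let $n$ be the least integer with $n\ge m_k$ and $2c_kn^{-\alpha}<r$. Then $n=O(r^{-1/\alpha})$. Suppose that $L$ members of $A$ have mutual distances in $[r,4r]$. Then $T_n^k$ identifies the true one with probability at least $2/3$, and Fano's inequality gives
$$\tfrac23\log L\le\log2+16(1+M)^2nr^2=O(r^{2-1/\alpha}).$$
Each ball of radius $2r$ in $A$ is thus covered by $\exp\{O(r^{2-1/\alpha})\}$ balls of radius $r$. The diameter of $A$ is less than 2. Iterating over $r=1,1/2,1/4,\ldots$ and summing a geometric series proves (c). □

The rate proposed by Lijoi *et al.* (2004) corresponds to $\alpha=1/4$. For densities bounded away from zero and infinity, it holds almost surely for all priors exactly when the model is a countable union of sets with entropy $O(r^{-2})$.

## 5. Discussion

For a single prior, Doob's null set may hide densities at which convergence is poor. For analytic models and parameters satisfying (C), it cannot improve an almost sure rate that is required of all priors.

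Neither assumption can simply be removed from Theorem 1. In the Bernoulli model, the indicator that the success probability is rational satisfies condition (c), with two pieces. Yet it has no consistent estimator, because it is not a pointwise limit of continuous functions. Thus some condition such as (C) is needed. Next, restrict the success probability to an uncountable universally null set. Every prior is then discrete, so (a) holds at every rate. But (b) always implies (c), and the argument of Section 3.3 excludes (c) when $\varepsilon_n=o(n^{-1/2})$.

The lower bounds obtained here concern infinitely many sample sizes, rather than all large ones, and the estimators come from an existence argument. Domination is used for the compactness in Lemma 2 and for the total variation estimates in Lemma 3. No claim is made for undominated models.
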